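# The Price of Freezing in Age-of-Information-Aware Event Capture with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhou, Xu, Xu, Xiao, and Wu handle delayed reports in Age-of-Information (AoI) aware crowdsensing by freezing a Point of Interest (PoI) until its pending report arrives. They expect a slight loss and leave its size open. We study this loss for independent Bernoulli events and deterministic delays $\tau_i$, on a platform that may idle. First, when the event probabilities are known, every adaptive policy can be converted into a frozen one that spends no more and adds at most $\Delta=\sum_i\gamma_i(\tau_i-1)$ to the average AoI, where the $\gamma_i$ are the PoI weights. An example with unequal delays shows that the coefficient of $\Delta$ is optimal. Second, for a common delay $\tau\ge5$, the worst-case ratio between the frozen and unrestricted optima is exactly $3/2-1/(2\tau)$. Third, the proposed implementation, which masks frozen PoIs in the belief Drift-Plus-Penalty (DPP) policy, has no such guarantee. With three PoIs and delay two, masking can multiply the AoI by $\Omega(\sqrt L)$ in episodes of length $L$.**

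***Index Terms*—Age of information, event capture, delayed feedback, lower bound, restless bandit.**

## I. Introduction

### A. Background and Motivation

In the event capture model of Zhou *et al.* [1], events occur at random at several PoIs, and a platform pays workers to fetch the latest event from a PoI. The platform cannot tell whether anything has happened without sending a worker. Its goal is a small weighted AoI within a budget. The algorithm of [1], TS-DPP, combines Thompson Sampling (TS) with a myopic policy called belief-DPP.

The analysis in [1] assumes that a report takes one slot. For longer delays, Section III-D of [1] proposes *freezing*: a PoI cannot be selected while a report from it is pending. The authors anticipate a slight degradation and defer its analysis to future work.

This question determines how far their results extend to delayed systems, since no amount of learning recovers a loss caused by the restriction itself. For one source that always has fresh data, the answer is classical. Continuous sampling gives age about $\tau$, and waiting for each delivery gives about $3\tau/2$ [2]. That calculation does not cover PoIs that compete for slots and money, or policies that react to what they observe.

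### B. Challenges

The first challenge is that freezing removes information. If we cancel a dispatch of an adaptive policy, we lose a report on which its later decisions, for all PoIs, may depend. An invented report may contradict later real ones. A postponed dispatch takes a slot from another PoI and delays the decisions that depend on it.

The second challenge is that cancellation alone does not give the best ratio. If a schedule visits a PoI in short bursts, only one visit per burst can survive. The surviving visits must be moved, without collisions and without creating much longer gaps.

### C. Solution and Contribution

We overcome the first challenge by running the given policy on a delayed reconstruction of the events. One real report then answers every request made during the ensuing freeze. We overcome the second by a randomized rearrangement of the schedule. Throughout, delays are deterministic and idling is allowed. Events are independent Bernoulli variables unless stated otherwise.

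- **Additive price.** With known event probabilities, freezing costs at most $\Delta$, for any number of PoIs, budget, and horizon (Theorem 1). With unequal delays it can cost $(1-\epsilon)\Delta$ (Theorem 2). If PoIs are dependent, it can cost $\Omega(L)$ (Proposition 1).
- **Multiplicative price.** For a common delay $\tau\ge5$, the worst-case ratio is exactly $3/2-1/(2\tau)$. For $2\le\tau\le4$, it lies between this value and $7/5$ (Theorem 3).
- **Unknown probabilities.** Under independent Beta priors, a frozen TS algorithm has Bayesian regret at most $\Delta T+\mathcal O(\sqrt{T\log T})$ over $T$ slots against an unfrozen oracle, for a fixed number of PoIs and a fixed episode length (Theorem 4).
- **Failure of masking.** On a three-PoI instance with delay two, belief-DPP has AoI at most $11$, our conversion of it has AoI at most $12$, and its masked version has AoI $\Omega(\sqrt L)$ (Theorem 5).

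## II. System Model and Problem Formulation

### A. System Overview and AoI Models

An episode has slots $1,\dots,L$, and there are $N$ PoIs. PoI $i$ has a weight $\gamma_i\ge0$, a cost $c_i\ge0$, and an integer delay $\tau_i\ge1$. The weights sum to one. The event indicators $\xi_i(t)$, $t\ge1$, are independent Bernoulli variables with means $\theta_i\in(0,1]$, and $\xi_i(0)=1$. Let $U_i(t)$ be the last event slot up to $t$, and let $X_i(t)=t-U_i(t)$.

In each slot the platform dispatches a worker to one PoI or idles. A dispatch to PoI $i$ in slot $s$ costs $c_i$. Its report $U_i(s)$ arrives at the start of slot $s+\tau_i$. A policy may use the reports received so far and its own random coins.

**Definition 1 (AoI of Event Copy).** *Let $p_i(t)$ be the last slot up to $t$ with a dispatch to PoI $i$, or $0$ if there is none. The AoI at the platform is*

$$Y_i(t)=t-U_i\big(p_i(t-\tau_i)\big).\tag{1}$$

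A dispatch in slot $s$ thus gives $Y_i(s+\tau_i)=X_i(s)+\tau_i$, which is the delay rule of [1].

**Definition 2 (Frozen Policy).** *A policy is frozen if, for every $i$, any two of its dispatches to PoI $i$ are at least $\tau_i$ slots apart.*

The formulation in [1] selects a PoI in every slot. Freezing can make this impossible, for example when all delays exceed $N$. We therefore let all policies idle, which is equivalent to adding enough PoIs of zero weight and zero cost.

### B. Problem Formulation

For a per-slot budget $B$, the problem is

$$\min_\pi\ J(\pi)=\frac1L\sum_{t=1}^L\sum_{i=1}^N\gamma_i\,\mathbb E Y_i(t)\qquad\text{s.t.}\quad\mathbb E[\text{total cost}]\le BL.\tag{2}$$

Let $\mathrm{OPT}$ be the optimum over all policies that know $\theta$, and $\mathrm{OPT}_F$ the optimum over the frozen ones. We compare them in terms of

$$\Delta=\sum_i\gamma_i(\tau_i-1).$$

Theorems 1–3 also hold, with the same proofs, if the budget must be met on every sample path.

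## III. Algorithm Design

### A. Reconstructing the Events

Let $s^-<s$ be consecutive dispatch slots for PoI $i$, with $s^-=0$ for the first dispatch. The report $U_i(s)$ shows the last event in $(s^-,s]$, if there is one, and hides the earlier ones. We write a *log* for this interval as follows. Slots after $U_i(s)$ get $0$, slot $U_i(s)$ gets $1$, and slots before $U_i(s)$ get fresh Bernoulli$(\theta_i)$ bits.

The log may differ from the real events, but it has the same law. We present it to the given policy with a shift of $\sigma_i=\tau_i-1$ slots.

### B. The Detailed Replay Algorithm

**Algorithm 1: Replay**

*Input:* a policy $\pi$ and the probabilities $\theta$.

1. For each $i$, start a virtual event sequence with an event in slot $0$ and fresh Bernoulli$(\theta_i)$ bits in slots $1,\dots,\sigma_i$.
2. For $t=1,\dots,L$:
   - Extend the logs using the real reports that arrive. Entry $u$ of log $i$ becomes the virtual event indicator of slot $u+\sigma_i$.
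   - Give $\pi$ the reports now due for its earlier requests, computed from the virtual events.
   - Ask $\pi$ for its action. If it requests a PoI that is not frozen, dispatch to that PoI. Otherwise, idle.

**Theorem 1 (Replay Guarantee).** *For every policy $\pi$, Algorithm 1 is a well-defined frozen policy, and its virtual run has the law of an ordinary run of $\pi$. The real dispatches are a subset of the virtual requests. The real and virtual ages satisfy*

$$Y_i(t)\le Y_i^{\rm vir}(t)+\tau_i-1\quad\text{for all }i,t.\tag{3}$$

*In particular, $\mathrm{OPT}_F\le\mathrm{OPT}+\Delta$.*

*Proof.* See the Appendix. □

**Remark 1.** Since (3) holds on every sample path, it also controls peak ages and all nondecreasing age penalties. Moreover, every policy has $\min\{t,\tau_i\}\le Y_i(t)\le t$, so (3) gives $\mathrm{OPT}_F\le2\,\mathrm{OPT}$ for arbitrary delays.

## IV. Theoretical Analysis

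The single-source calculation suggests that the additive price should be $\Delta/2$. Competition for slots can double it.

**Theorem 2 (Additive Lower Bound).** *For every $\tau\ge2$ and $\epsilon>0$, there is an instance with $\Delta>0$ and*

$$\mathrm{OPT}_F\ge\mathrm{OPT}+(1-\epsilon)\Delta.$$

*In this instance all $\theta_i=1$, one PoI has delay $\tau$, and the others have delay $1$.*

Thus no conversion improves the coefficient in Theorem 1. The delayed PoI in this example has a small weight, so the relative loss is small. We next consider the largest relative loss.

**Theorem 3 (Multiplicative Price).** *If all PoIs have the same delay $\tau\ge2$, then*

$$\mathrm{OPT}_F\le\max\Big\{\frac75,\ \frac32-\frac1{2\tau}\Big\}\,\mathrm{OPT}.$$

*There are such instances whose ratio tends to $3/2-1/(2\tau)$. Hence this value is the supremum of $\mathrm{OPT}_F/\mathrm{OPT}$ for every $\tau\ge5$.*

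**Remark 2.** For a common delay $\tau\ge5$, a single always-fresh source is therefore the worst case. Hidden events, adaptivity, budgets, and short episodes cannot raise the ratio.

The additive bound does require independence between PoIs.

**Proposition 1 (Dependent PoIs).** *Suppose that the event vectors are i.i.d. over time but may have dependent coordinates. Then there are instances with $N=2$ and $\tau_1=\tau_2=2$ for which $\mathrm{OPT}_F-\mathrm{OPT}=\Omega(L)$, although $\Delta=1$.*

Finally, let the true parameter $\theta^*$ be unknown, and consider $m$ episodes with $T=mL$. An *oracle* is a measurable map $\mu$ from parameters to policies, such as belief-DPP or an optimal solution of (2). It need not be frozen. In episode $l$, *TS-Replay* draws $\theta^l$ from the posterior given the real reports and runs Algorithm 1 on $(\mu(\theta^l),\theta^l)$. It omits dispatches whose reports would arrive after slot $L$.

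**Theorem 4 (Bayesian Regret Bound).** *Let the $\theta_i^*$ have independent Beta priors, and put $R_T=N\sqrt{T(L+\ln(T+1))/2}$. The expected cumulative weighted AoI of TS-Replay exceeds that of $\mu(\theta^*)$ by at most $\Delta T+L^2R_T$. Its expected total cost exceeds that of $\mu(\theta^*)$ by at most $LR_T\max_ic_i$.*

The proofs of these four results are in the Appendix.

**Remark 3.** By Theorem 2, even a budget-feasible frozen platform that knows $\theta^*$ can lose $(1-\epsilon)\Delta T$ against the optimal unfrozen oracle. Sublinear regret against that oracle is impossible in general.

## V. Comparison with Masking

### A. Setup

Belief-DPP [1] keeps a virtual queue with $Z(1)=0$ and $Z(t+1)=\max\{0,Z(t)+c(t)-B\}$, where $c(t)$ is the cost paid in slot $t$. It weighs the expected AoI reduction from a dispatch against its cost, using a parameter $V>0$.

We measure this reduction at the time the report arrives. When $\theta_i=1$, it equals $\delta_i(t)=t-p_i(t-1)$ for any delay. The policy then maximizes the score

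$$V\gamma_i\delta_i(t)-Z(t)c_i,\tag{4}$$

where idling has score $0$ and ties are broken arbitrarily. *Masked* belief-DPP maximizes the same score over idling and the PoIs that are not frozen.

For an integer $K\ge1$, take three PoIs with known $\theta_i=1$, delays $\tau_i=2$, budget $B=1$, and

$$\gamma_2=\frac1{18},\quad\gamma_3=\frac1{18K},\quad\gamma_1=1-\gamma_2-\gamma_3,\quad(c_1,c_2,c_3)=(0,8,8K).$$

### B. Performance Results

**Theorem 5 (Failure of Masking).** *In this instance, let $L$ be a multiple of $4K^2$.*

*(a) If $V\ge2304K^2$, unmasked belief-DPP meets the budget and has $J\le11$.*

*(b) If $V\ge288$, masked belief-DPP has $J\ge K/144$ or spends at least twice the budget. If also $L\ge V$, it has $J\ge K/144$.*

*Proof.* See the Appendix. □

With $V=L=2304K^2$, masking multiplies the AoI by $\Omega(\sqrt L)$. In contrast, Replay applied to the unmasked policy meets the budget and has $J\le12$.

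The cause is a shift of spending. Masking PoI 1 releases slots, and the policy spends money on PoI 2 in those slots. The queue then rises until PoI 3 is rarely served. Replay leaves the released slots idle.

## VI. Related Work

**Event Capture.** The model and the freezing question come from [1]. Liu *et al.* [3] analyze a max-weight policy for Bernoulli arrivals with hidden source ages. Zhao and Kadota [4] give constant-factor guarantees with renewal arrivals and delayed feedback. These guarantees do not concern a limit on pending requests.

**Stop-and-Wait Updating.** Sun *et al.* [2] optimize the updates of one source that sends one packet at a time. The single-source example in Theorem 3 is the discrete form of their constant-delay case. The new part of that theorem is the upper bound for all instances. The closest comparison with pipelining is by Moltafet *et al.* [5], who study one versus two pending requests for a single source with geometric delays. We know of no earlier sharp worst-case comparison for several hidden sources under a shared budget.

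**Bandits with Blocking or Delay.** Basu *et al.* [6] show that playing the best available arm is asymptotically $(1-1/e)$-optimal when arms with i.i.d. rewards are blocked after use. Theorem 5 shows that belief-DPP has no analogous constant-factor guarantee. Feeding stored observations to a simulated algorithm is an idea used by Joulani *et al.* [7] for delayed bandits. Replay must also supply observations that are never collected. Our rearrangement uses shifted blocks in the spirit of [8], and Theorem 4 follows the posterior sampling argument of [9], [10].

## VII. Conclusion

For independent Bernoulli events with deterministic delays and idling, freezing costs at most $\Delta$, and this is sharp when delays may differ. For a common delay $\tau\ge5$, the worst-case ratio is $3/2-1/(2\tau)$. Masking belief-DPP can nevertheless lose an unbounded factor. We have not determined the exact ratio for $\tau\in\{2,3,4\}$ or for unequal delays. For a common delay, the best coefficient of $\Delta$ lies in $[1/2,1]$ and also remains open.

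## Appendix

### Proof of Theorem 1

By construction, the real dispatches are frozen and form a subset of the requests.

*The reports are available in time.* Suppose that $\pi$ requests PoI $i$ in slot $u$, and let $s=p_i(u)$ be the last real dispatch. Either $s=u$ or PoI $i$ is frozen in slot $u$, so

$$u-\sigma_i\le s\le u.\tag{5}$$

The virtual report needs log $i$ only up to slot $u-\sigma_i\le s$. This part is written by slot $s+\tau_i$, and the report is due in slot $u+\tau_i\ge s+\tau_i$.

*The virtual run has the right law.* For the analysis, write each log segment at the moment of dispatch. This changes no decision.

Condition on the coins of $\pi$, the initial virtual bits, and all earlier segments. These determine the next real dispatch, say to PoI $i$ in slot $s$. Nothing so far has depended on the real bits of PoI $i$ in $(s^-,s]$, so they are still i.i.d. Bernoulli$(\theta_i)$. Given the position of the last one in such a string, the earlier bits are again i.i.d. Bernoulli$(\theta_i)$. Redrawing them therefore preserves the law of the string.

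Hence the virtual sequences are independent Bernoulli sequences generated piece by piece, and $\pi$ receives their correct reports with the correct delays.

*The ages are close.* Let $u$ be the last request for PoI $i$ up to slot $t-\tau_i$. If there is none, both ages equal $t$. Otherwise, take $s$ as in (5), so that $Y_i(t)=t-U_i(s)$. The log has no event in $(U_i(s),s]$, and $u-\sigma_i\le s$. Thus the last virtual event up to $u$ is no later than $U_i(s)+\sigma_i$. This proves (3). □

### Proof of Theorem 2

Fix integers $h\ge1$ and $k\ge2$. Put $M=2h+1$, $P=M+\tau$, and $L=(k+1)P$. PoI 1 has delay $\tau$ and cost $0$. There are $M$ further PoIs, called *blockers*, each with delay $1$, cost $1$, and weight $4L^2\gamma_1$. All $\theta_i=1$, and $BL=kM$. Thus $\Delta=\gamma_1(\tau-1)$.

The *reference schedule* serves blocker $j\in\{-h,\dots,h\}$ in slots $lP+j$ for $l=1,\dots,k$, and serves PoI 1 in all other slots. It spends exactly the budget. Its blockers fill $k$ blocks of $M$ slots, separated by $k-1$ *windows* of $\tau$ slots. Stars will denote its quantities.

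Consider any schedule, and discard any dispatch in slot $L$, which is useless. The dispatches to a blocker cut $[0,L]$ into gaps, and a gap of length $w$ contributes $w(w+1)/2$ to that blocker's total age. Let $n$ be the number of blocker dispatches. Let $\Phi=\sum(w-P)^2$, summed over all $n+M$ blocker gaps. Then

$$\sum w^2=\Phi+2PML-P^2(n+M).$$

Put $W=\sum_tY_1(t)\in[0,L^2]$. A feasible policy has $\mathbb En\le n^*$, so

$$\frac L{\gamma_1}(J-J^*)\ge\mathbb E\big[W-W^*+2L^2(\Phi-\Phi^*)\big].\tag{6}$$

We claim that $\Phi\ge\Phi^*$, with equality only if the blockers fill exactly the reference blocks. Let $R=\sum_{|j|\le h}j^2$, so that $\Phi^*=2R$. Suppose that $z$ blockers are never served. The first gaps of the other blockers are distinct integers, so they contribute at least $R-zh^2$. The same holds for their last gaps. Each unserved blocker contributes $k^2P^2>2h^2$. Hence $\Phi\ge2R$.

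Equality requires that $z=0$, that the first gaps and the last gaps each form the set $\{P-h,\dots,P+h\}$, and that all other gaps equal $P$. Since $2h<P$, the claim follows.

We now show that the bracket in (6) is at least $(k-1)M(\tau-1)$ for every frozen schedule. If $\Phi>\Phi^*$, then $\Phi\ge\Phi^*+1$, and the bracket is at least $L^2$, which suffices.

If $\Phi=\Phi^*$, then $p_1(t)\le p_1^*(t)$ for all $t$, and

$$W-W^*=\sum_{t=0}^{L-\tau}\big(p_1^*(t)-p_1(t)\big).$$

Each window contains at most one dispatch to PoI 1. Let $x$ be the number of window slots before it, with $x=\tau$ if there is none. Each of these $x$ slots contributes at least $M$. Each of the $M$ slots in the following block contributes at least $\tau-1-x$. The window thus accounts for at least $M(\tau-1)$. The slots counted are disjoint for different windows, and none exceeds $kP+h\le L-\tau$.

It follows that

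$$\mathrm{OPT}_F-\mathrm{OPT}\ge\frac{k-1}{k+1}\cdot\frac M{M+\tau}\,\Delta.$$

Taking $k$ and $h$ large completes the proof. □

### Proof of Theorem 3

If $L\le\tau$, all policies have the same AoI. Otherwise, put $H=L-\tau+1$. Only dispatches in $[1,H-1]$ matter, and (1) gives

$$LJ=C+\sum_i\gamma_iA_i,\tag{7}$$

where

$$C=\frac{\tau(\tau-1)}2+\tau H,\qquad A_i=\mathbb E\sum_{t=0}^{H-1}\big(t-U_i(p_i(t))\big).$$

Call a random schedule *open-loop* if it is independent of the real events. We first make the policy open-loop and then make it frozen.

**Lemma 1.** *Run a policy on an independent copy of the events, and execute the resulting schedule in the real system. Its values satisfy $\widetilde A_i\le\frac75A_i$.*

*Proof.* Drop the index $i$. The case $\theta=1$ is immediate, so let $q=1-\theta>0$ and $\kappa=q/\theta$. Put $\bar X(s)=\mathbb EX(s)=\kappa(1-q^s)$. Let $0=s_0<\dots<s_{n+1}=H$ be the dispatch slots together with the two endpoints, and let $w_k=s_{k+1}-s_k$. Then

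$$A=\mathbb E\sum_k\Big[\tbinom{w_k}2+w_kX(s_k)\Big],\qquad\widetilde A=\mathbb E\sum_k\Big[\tbinom{w_k}2+w_k\bar X(s_k)\Big].$$

The event $\{p(t)=s\}$ and the value $X(s)$ do not depend on $\xi(s+1),\dots,\xi(t)$. Also, $\mathbb E[X(t)\mid X(s)]=\kappa+q^{t-s}(X(s)-\kappa)$. Therefore

$$0=\mathbb E[X(t)-\bar X(t)]=\mathbb E\Big[q^{t-p(t)}\big(X(p(t))-\bar X(p(t))\big)\Big].$$

Let $g(w)=\sum_{j=0}^{w-1}q^j\le w$. Summing over $t<H$ gives

$$\mathbb E\sum_kw_kX(s_k)\ge\mathbb E\sum_kg(w_k)X(s_k)=\mathbb E\sum_kg(w_k)\bar X(s_k).$$

It now suffices to prove

$$w(w-1)+x\,\big(7g(w)-5w\big)\ge0\quad\text{for integers }w\ge1\text{ and }x\in[0,\kappa].\tag{8}$$

This is clear if $w=1$ or $x=0$. The left side is affine in $x$, so we may take $w\ge2$ and $x=\kappa$.

Put $y=(w-1)\ln(1/q)\le(w-1)/\kappa$ and $I=\int_0^{w-1}q^s\,ds$. By convexity, the trapezoid rule overestimates $I$, both with unit steps and with a single step. Hence

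$$g(w)\ge I+\frac{1+q^{w-1}}2\ge\frac{wI}{w-1}=w\,\frac{1-e^{-y}}y.$$

The left side of (8) is therefore at least $(w\kappa/y)(y^2-5y+7-7e^{-y})$. The function $(y^2-5y+7)e^y$ has derivative $(y-1)(y-2)e^y$. Its minimum on $[0,\infty)$ is thus $\min\{7,e^2\}=7$, which proves (8). □

**Lemma 2.** *Every open-loop schedule can be turned into a frozen open-loop schedule that has no more dispatches to any PoI and increases each $A_i$ by at most*

$$\frac{(\tau-1)H}2+\frac{\tau^2-1}{12}.\tag{9}$$

*Proof.* By conditioning, assume that the schedule is deterministic.

*Construction.* Partition the integers into blocks of $\tau$ consecutive slots, with a uniformly random offset. Process the blocks from left to right, assigning distinct *lanes* in $\{0,\dots,\tau-1\}$ to the PoIs served in each block. A PoI that was also served in the preceding block keeps its lane, and the others take unused lanes. This is possible because a block serves at most $\tau$ PoIs. Then add one independent uniform residue to all lanes, modulo $\tau$.

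In each block, replace the dispatches to a PoI by one dispatch at the position given by its lane. Discard dispatches outside $[1,H-1]$. There are no collisions. Two dispatches to the same PoI are exactly $\tau$ apart if their blocks are adjacent, and more than $\tau$ apart otherwise. The new schedule is therefore frozen.

*Reduction to squared gaps.* Fix a PoI. The variable $U(s)$ has the law of $(s-G)_+$, where $\Pr(G=v)=\theta(1-\theta)^v$ for $v\ge0$. For an open-loop schedule, $A$ is thus a mixture over $v$ of the sums $\sum_{t<H}[t-(p(t)-v)_+]$.

For $v\ge H$, this sum does not depend on the schedule. For $v<H$, it equals $Q_v/2$ plus a term that does not depend on the schedule. Here $Q_v$ is the sum of the squared lengths of the pieces into which the dispatches cut $[v,H]$. It suffices to show that the new schedule satisfies

$$\mathbb EQ_v'\le Q_v+(\tau-1)(H-v)+\frac{\tau^2-1}6.\tag{10}$$

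Let $s_1<\dots<s_n$ be the old dispatches in $(v,H)$. If $n=0$, then $Q'_v\le Q_v$. Otherwise, let $s_1'\le\dots\le s_n'$ be their replacements before discarding. Clipping these points to $[v,H]$ and ignoring any other cuts gives

$$Q_v'\le(s_1'-v)_+^2+\sum_{k<n}(s_{k+1}'-s_k')^2+(H-s_n')_+^2.$$

*Interior gaps.* Consider an old gap $w=a\tau+j$ with $0\le j<\tau$. It crosses $a+1$ block boundaries with probability $j/\tau$, and $a$ boundaries otherwise. If it crosses $b$ boundaries, its new length is $w'=b\tau+d$, where $d$ is the difference of the two lanes. Given the block offset, each lane is uniform, so $d$ has conditional mean zero. Hence

$$\mathbb E(w')^2=w^2+j(\tau-j)+\mathbb Ed^2.$$

We have $j(\tau-j)\le j(\tau-1)$. If $a=0$, the two blocks are equal or adjacent, so $d=0$. If $a\ge1$, then $d^2\le a\tau(\tau-1)$. In both cases, $\mathbb E(w')^2\le w^2+(\tau-1)w$.

*End gaps.* An end gap $w$ becomes $(w+D)_+$, where $D$ is the difference of two independent uniform variables on $\{0,\dots,\tau-1\}$. Since $D$ is symmetric,

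$$\mathbb E(w+D)_+^2\le\tfrac12\mathbb E(w+|D|)^2+\tfrac12w^2\le w^2+(\tau-1)w+\frac{\tau^2-1}{12}.$$

Summing over all gaps proves (10). □

Apply both lemmas to a feasible policy. The result is frozen and feasible. For $\tau\ge2$, we have $(\tau^2-1)/12\le(\tau-1)^2/4$, so (9) is at most $\frac{\tau-1}{2\tau}C$. By (7), the new objective $J'$ satisfies

$$LJ'\le\Big(\frac32-\frac1{2\tau}\Big)C+\frac75\sum_i\gamma_iA_i.$$

This proves the upper bound.

For the lower bound, take one free PoI with $\theta=1$. Dispatching in every slot gives $J\le\tau$. A frozen schedule cuts $[0,H]$ into at most $H/\tau+2$ gaps. By the Cauchy–Schwarz inequality,

$$A\ge\frac12\Big(\frac{H^2}{H/\tau+2}-H\Big).$$

Thus $\mathrm{OPT}_F\ge\tau+(\tau-1)/2-o(1)$ as $L\to\infty$. □

### Proof of Proposition 1

Fix $\epsilon\in(0,1/2)$. PoI 1 has weight $1$, cost $1$, and $\theta_1=\epsilon/L$. PoI 2 has weight $0$, cost $0$, and $\xi_2(t)=1-\xi_1(t)$ for $t\ge1$. Let $BL=\epsilon$. Then

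$$J=\frac{L+1}2-\frac{\mathbb ES}L,\qquad S=\sum_{t=1}^LU_1(p_1(t-2))\in[0,L^2].$$

All implied constants below are absolute.

An unrestricted policy can visit PoI 2 in every slot until it detects the first event of PoI 1, say in slot $u$. It then visits PoI 1 in slot $u+2$ and stops. Its expected cost is at most $\epsilon$, and $S\ge u(L-u-3)_+$. Each value of $u$ has probability at least $(1-\epsilon)\epsilon/L$, so

$$\mathbb ES\ge\epsilon L^2/6-\mathcal O(\epsilon^2L^2+L).$$

Now take a feasible frozen policy, and consider its run when PoI 1 has no event in $[1,L]$. Let $a_u$ be the probability that this run visits PoI 2 in slot $u$, and let $b$ be the probability that it ever visits PoI 1. Freezing gives $a_u+a_{u+1}\le1$, and the budget gives $b\le\epsilon/(1-\epsilon)$.

Suppose that PoI 1 has exactly one event, in slot $u$. Then $S\le u(L-u)$. Moreover, $S=0$ unless the no-event run with the same coins visits PoI 2 in slot $u$ or visits PoI 1, because otherwise the two runs coincide. Two or more events occur with probability at most $\epsilon^2$. Pairing consecutive values of $u$ gives

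$$\mathbb ES\le\frac\epsilon L\sum_u(a_u+b)\,u(L-u)+\epsilon^2L^2\le\epsilon L^2/12+\mathcal O(\epsilon^2L^2+L).$$

Hence $\mathrm{OPT}_F-\mathrm{OPT}\ge\epsilon L/12-\mathcal O(\epsilon^2L+1)$, which is $\Omega(L)$ for a small fixed $\epsilon$. □

### Proof of Theorem 4

A report can be generated by reading the event bits backward from the dispatch slot, stopping after the first one or just before the preceding dispatch slot. The report determines the bits read, and no bit is read twice. The posterior is therefore a product of Beta laws, updated by the numbers of ones and zeros read. This is the update in Theorem 1 of [1].

Let $n_i^l\le L$ be the number of bits of PoI $i$ read in episode $l$, and let $\nu_i^l=1+\sum_{k<l}n_i^k$. Given the earlier episodes, $\theta^*$ and $\theta^l$ are i.i.d. A Beta$(\alpha,\beta)$ law has variance at most $1/(4(\alpha+\beta+1))$, so

$$\mathbb E\big[\nu_i^l(\theta_i^*-\theta_i^l)^2\big]\le\tfrac12.\tag{11}$$

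Consider a function of the dispatches and reports of one episode, with values in $[0,F]$. Let $f(\theta,\eta)$ be its mean when the true parameter is $\theta$ and the sampled parameter is $\eta$. Couple the systems with true parameters $\theta$ and $\eta$, using the same coins and a common uniform variable for each event bit. The runs agree until a bit that is read differs. Thus

$$|f(\theta,\eta)-f(\eta,\eta)|\le F\sum_i|\theta_i-\eta_i|\,\mathbb E_{\theta,\eta}\,n_i.$$

Since $\mathbb Ef(\theta^l,\theta^l)=\mathbb Ef(\theta^*,\theta^*)$, we obtain

$$\sum_l\mathbb E\big[f(\theta^*,\theta^l)-f(\theta^*,\theta^*)\big]\le F\sum_i\sum_l\mathbb E\big[n_i^l\,|\theta_i^*-\theta_i^l|\big].\tag{12}$$

On every sample path,

$$\sum_l\frac{n_i^l}{\nu_i^l}\le\sum_l\frac{n_i^l}{\nu_i^{l+1}}+L\sum_l\Big(\frac1{\nu_i^l}-\frac1{\nu_i^{l+1}}\Big)\le\ln(T+1)+L.$$

By (11), $\sum_l\mathbb E[n_i^l\nu_i^l(\theta_i^*-\theta_i^l)^2]\le T/2$. The Cauchy–Schwarz inequality now bounds (12) by $FR_T$.

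Apply this bound to the total weighted age with $F=L^2$, and to the total cost with $F=L\max_ic_i$. By Theorem 1, Replay with the true parameter exceeds the oracle by at most $\Delta L$ in expected age per episode, and does not exceed it in expected cost. Both claims follow. □

### Proof of Theorem 5

Put $v=V/18$ and $a=18\gamma_1\in[16,17]$. The three scores in (4) are

$$av\delta_1,\qquad v\delta_2-8Z,\qquad v\delta_3/K-8KZ.$$

*(a)* PoI 1 always scores at least $16v$, so the policy never idles. It selects PoI 2 only when $\delta_2\ge16$, and PoI 3 only when $\delta_3\ge16K$. Its total cost is therefore at most $L/2+L/2=L$.

Likewise, any $n$ consecutive slots cost at most $n+8+8K$, which gives $Z\le16K$. Since $v\ge128K^2$, both $8Z$ and $8KZ$ are at most $v$.

Any three consecutive slots include a dispatch to PoI 1. Hence $\delta_1\le3$, and the score of PoI 1 is at most $51v$. PoI 2 exceeds this score once $\delta_2\ge53$, and PoI 3 does so once $\delta_3\ge52K+1$. Each can then be displaced by the other for at most one slot. Thus $\delta_2\le54$ and $\delta_3\le52K+2$. Since $Y_i(1)=1$ and $Y_i(t)=\delta_i(t-1)+1$ for $t\ge2$,

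$$J\le4+\frac{55}{18}+\frac{52K+3}{18K}<11.$$

*(b)* Here $v\ge16$. Under masking, any $n$ consecutive non-idle slots include at least $\lfloor n/2\rfloor$ dispatches to PoIs 2 and 3. They therefore cost at least $8\lfloor n/2\rfloor$.

If the policy idles in slot $t$, then PoI 1 is masked, so it was selected in slot $t-1$. PoI 2 is thus available with $\delta_2(t)\ge2$. Its score is nonpositive, so $Z(t)\ge v/4$. If the next $n\ge0$ slots are non-idle, then

$$Z(t+n+1)\ge\frac v4-1-n+8\lfloor n/2\rfloor\ge\frac v4-2\ge\frac v8.$$

Hence $Z\ge v/8$ at all times after the first idle slot. From then on, PoI 3 can be selected only when $\delta_3\ge K^2$.

Suppose that the first idle slot is at most $L/2$. Split $(L/2,L]$ into $L/(2K^2)$ intervals of $K^2$ slots. Each contains at most one dispatch to PoI 3. Since $Y_3(t)\ge\delta_3(t)$, each interval contributes at least

$$\min_x\frac{x^2+(K^2-x)^2}2=\frac{K^4}4$$

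to $\sum_tY_3(t)$. Thus $J\ge\gamma_3K^2/8=K/144$.

Otherwise, the first $L/2$ slots are non-idle and cost at least $2L$. This proves the first assertion.

It remains to exclude the latter case when $L\ge V$. At least three of the last six slots of the first half go to PoIs 2 and 3, so one of these PoIs is selected twice. In the slot $t\ge L/2-4$ of its second selection, it has $\delta\le5$ and a nonnegative score. This forces $Z(t)\le5v/8$. However, no earlier slot is idle, so

$$Z(t)\ge8\Big\lfloor\frac{t-1}2\Big\rfloor-(t-1)\ge\frac{3L}2-19\ge27v-19>\frac{5v}8,$$

a contradiction. □
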